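# Initial Guessing Bias Beyond the Gaussian Regime: How Depth Cuts Off the Output Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix the random weights of an untrained ReLU network and let the input vary. Francazi, Lucchi and Baity-Jesi showed that, at infinite width, each output is Gaussian around a random centre, and derived the network's initial guessing bias from this law. We determine the law when the width $n$ and the depth $L$ diverge together, with $\log L=o(n)$ and $L/n\to\tau\in[0,\infty]$. Once a positive factor common to all classes is removed, the rescaled output distribution converges to a random law $\nu_\tau$ that does not depend on the data. This law is Gaussian when $\tau=0$. For every $\tau>0$, including $\tau=\infty$, it almost surely has bounded support. We deduce the asymptotic distribution of the class fractions on its natural scale $1/L$.

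## 1. Introduction

An untrained classifier may send almost all of its inputs to one class. Francazi, Lucchi and Baity-Jesi [1] called this *Initial Guessing Bias* (IGB). Their explanation rests on one result, Theorem 4.1 of [1]: for Gaussian data, fixed depth and infinite width, the law of an output node over the data is Gaussian, with a Gaussian random centre and a deterministic variance.

The bias is strongest in deep networks, where sending the width to infinity first is hardest to justify. We ask what replaces the theorem when depth and width grow together. We work with bias-free ReLU networks, the deep model analysed in [1]. Our contributions are the following.

- **The output law at every depth-to-width ratio.** We prove a limit theorem for all $\tau\in[0,\infty]$. The data need not be Gaussian or high-dimensional. When $L\gg n$, the spread of the law decays exponentially in $L/n$ while its shape freezes.
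- **Bounded support.** For every $\tau>0$, the limit law almost surely has bounded support. Thus the Gaussian description holds if and only if $L/n\to0$. For $0<\tau<\infty$ the limiting variance is also random.
- **Consequences for IGB.** For finite $\tau$, a sample of $m$ inputs is split between two classes with probability asymptotic to $S_m(\tau)/L$. In the Gaussian regime, $S_m$ grows like $\sqrt{\log m}$. For every $\tau>0$ it is bounded in $m$.

## 2. Related work

### 2.1 Guessing bias

The analysis of [1] has been extended to normalization layers [2]. Bassi et al. [3] connect it to mean-field signal propagation for general activations and biases, taking the width to infinity before the depth. Gaussianity of the output over the inputs, at fixed depth, also underlies the work of Cui, Krzakala and Zdeborová [4].

### 2.2 Joint limits of depth and width

Hanin and Nica [5] identified $L/n$ as the parameter governing fluctuations of norms. Li, Nica and Roy [6] derived a covariance diffusion for finitely many inputs when the activation approaches the identity. For the ordinary ReLU, Jakub and Nica [7] studied the angle between two inputs, and Li and Nica [8] found its diffusion limit at positive times. Matzberger and Prochno [9] treat $L=o(n)$ and show, for antipodal inputs, that fluctuations of lengths dominate the angle once $L\gg\sqrt n$.

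The diffusion in Appendix C is the many-input form of the equation in [8], with noise of the type found in [6]. We use it as a tool and include a proof. The output law of one fixed network involves infinitely many inputs, so our main work is to obtain estimates uniform in the number of inputs and in the depth.

For these estimates we use Fernique's comparison method [10] and the Gaussian form of the Wills functional [11]. The monotonicity of that functional under contractions is due to Mourtada [12].

## 3. Preliminaries

**Setting.** Let $\phi(z)=\sqrt2\max(z,0)$. The matrices $W_1\in\mathbb R^{n\times d}$ and $W_2,\dots,W_L\in\mathbb R^{n\times n}$, and the readout vectors $w_c\in\mathbb R^n$, have independent $\mathcal N(0,1)$ entries. For an input $\xi\ne0$, put
$$
u_0=\frac{\xi}{|\xi|},\qquad h_\ell=\frac{\phi(W_\ell u_{\ell-1})}{\sqrt n},\qquad u_\ell=\frac{h_\ell}{|h_\ell|},
$$
with $0/0=0$. By homogeneity, the outputs of the Kaiming-initialized network with zero biases are
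$$
O_c(\xi)=\Gamma(\xi)\,Y_c(\xi),\qquad Y_c(\xi)=w_c\cdot u_L(\xi),\qquad \Gamma(\xi)=\text{const}\cdot|\xi|\prod_{\ell\le L}|h_\ell(\xi)|.
$$

The amplitude $\Gamma$ is common to all classes, so the predictions depend only on the *normalized outputs* $Y_c$. In the limit taken in [1], $\Gamma$ is a constant. We return to the raw outputs $O_c$ in Section 5.2.

**Sources of randomness.** As in [1], $\langle\cdot\rangle$ averages over the data at fixed weights. The *output law* is the law of $Y_c(\xi)$ at fixed weights. It is a random probability measure with centre $\mu_c=\langle Y_c\rangle$. With two classes, $G_0=\langle\mathbf 1\{O_0>O_1\}\rangle$ is the fraction of the data assigned to class 0.

**Regime.** The dimension and the data law may depend on $n$. Throughout we assume
$$
n,L\to\infty,\qquad \log L=o(n),\qquad L/n\to\tau\in[0,\infty],
$$
and, for independent inputs $\xi,\xi'$,
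$$
\min(L,n)\,|u_0(\xi)-u_0(\xi')|\to\infty\quad\text{in probability}.\tag{1}
$$
Condition (1) holds for standard Gaussian data in any dimension $d\ge2$, and for any fixed law that gives no mass to a ray. Some bound on $L$ is needed, because each layer sends a given input to zero with probability $2^{-n}$.

**Shape of a law.** When $L\gg n$ we use a standardization that ignores rare inputs. For a law with right-continuous quantile function $F^{-1}$, set
$$
\mathrm{loc}=2\int_{1/4}^{3/4}F^{-1},\qquad \mathrm{scale}=2\int_{1/4}^{3/4}|F^{-1}-\mathrm{loc}|.
$$
Its *shape* is its image under $y\mapsto(y-\mathrm{loc})/\mathrm{scale}$, or a point mass if the scale vanishes. The shape is invariant under increasing affine maps and is weakly continuous at atomless laws.

## 4. The output distribution: from Gaussian tails to bounded support

Write $s_L=3\pi/(\sqrt2L)$. The symbol $\Rightarrow$ denotes convergence in distribution, with the weak topology on probability measures.

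**Theorem 1.** *There are random atomless probability measures $\nu_\tau$, whose laws depend only on $\tau\in[0,\infty]$, with the following properties. Here $N\sim\mathcal N(0,1)$ is independent of $\nu_\tau$.*

**I.** *If $\tau<\infty$, then*
$$
\Big(\mu_c,\ \mathrm{Law}_\xi\,\frac{Y_c(\xi)-\mu_c}{s_L}\Big)\Rightarrow(N,\nu_\tau),
$$
*jointly with all moments of the second component. Moreover, $\nu_0=\mathcal N(0,1)$.*

**II.** *If $\tau=\infty$, the centre and the shape of the output law converge jointly to $(N,\nu_\infty)$, and*
$$
\log(n\cdot\mathrm{scale})=-(1+o_P(1))\,L/n.
$$

**III.** *For every $\tau\in(0,\infty]$, the support of $\nu_\tau$ is almost surely bounded. If $0<\tau<\infty$, its diameter has finite expectation, and the variance of $\nu_\tau$ is not deterministic.*

By passing to subsequences, we see that the shape of the output law is asymptotically Gaussian exactly when $L/n\to0$.

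**The mechanism behind Part III.** The features of $m$ inputs form a cloud, and the outputs are a Gaussian projection of it. We must bound the mean range $\omega$ of this projection independently of $m$. Two effects combine.

1. The nonlinearity contracts long distances quickly. It reduces the diameter of the cloud to order $\omega^{2/3}$.
2. The finite-width noise flattens the cloud. After a short time, the mean range exceeds the diameter by only a factor of order $\log^2\omega$.

Together they replace a large $\omega$ by at most a multiple of $\omega^{3/4}$. Iterating over dyadic times removes the dependence on $m$. At infinite width the second effect is absent, and Gaussian tails survive.

Parts I and II are proved in Appendix D, and Part III in Appendix E.

## 5. IGB: class fractions and raw outputs

### 5.1 Class fractions

The centre has order one and the spread tends to zero, so a typical network puts almost all of the data in one class. The next theorem describes the exceptional networks. Let $F_\tau^{-1}$ be the quantile function of $\nu_\tau$.

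**Theorem 2.** *Consider two classes, and let $\tau<\infty$. The measures $L\,\mathbb P(G_0\in\cdot)$ converge vaguely on $(0,1)$ to the measure*
$$
\Lambda_\tau((s,s'])=\frac{3\sqrt\pi}{2}\,\mathbb E\big[F_\tau^{-1}(s')-F_\tau^{-1}(s)\big].
$$
*For $m$ independent inputs,*
$$
L\,\mathbb P(\text{they are not all assigned to one class})\to S_m(\tau):=\frac{3\sqrt\pi}{2}\,\mathbb E[\text{range of $m$ samples from }\nu_\tau].
$$
*We have $S_m(0)\sim3\sqrt{2\pi\log m}$, whereas for $\tau>0$,*
$$
\sup_mS_m(\tau)=\Lambda_\tau((0,1))<\infty,\qquad S_2(\tau)=3\,\mathbb E\frac{X}{e^X-1},\quad X\sim\mathcal N(\tau,2\tau).
$$
*If $\tau=\infty$, both limits are zero.*

Since $x/(e^x-1)\le e^{-x/2}$, we have $S_2(\tau)\le3e^{-\tau/4}$. The infinite-width value $3/L$ therefore overestimates the probability that two inputs disagree by a factor of at least $e^{\tau/4}$.

### 5.2 Raw outputs

A single raw node hides this transition, because its fluctuations are dominated by those of $\Gamma$. Two nodes reveal it.

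**Theorem 3.** *Take standard Gaussian data with $d\to\infty$, and let $\tau\in(0,\infty]$. Let $\xi_1,\xi_2,\dots$ be independent inputs.*

**I.** *There is an absolute constant $c_*\in(0,\infty)$ such that, with $\sigma^2=1/(2d)+c_*/n$,*
$$
\sigma^{-1}\Big(\frac{O_c(\xi_a)}{O_c(\xi_1)}-1\Big)_{a\le m}\Rightarrow(N_a-N_1)_{a\le m},
$$
*where the $N_a$ are independent standard normals.*

**II.** *At fixed weights and fixed $\xi_1$, the shape of the law of*
$$
O_1(\xi_1)\,O_0(\xi)-O_0(\xi_1)\,O_1(\xi)
$$
*converges in distribution to the shape of $\nu_\tau$.*

Each raw node thus keeps a Gaussian shape, with a spread proportional to its centre. That Gaussian fluctuation cancels from every prediction. The pair of raw nodes is not asymptotically jointly Gaussian, since one of its linear combinations has a bounded limiting shape.

## 6. Discussion

The Gaussian law of [1] is the endpoint $\tau=0$ of a family of data-independent limits. It is the only member of the family with unbounded support.

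Our results concern ReLU activations, Gaussian weights, zero biases and equal hidden widths. Bounded support is a property of the limit law: in Theorem 2, the limit $n\to\infty$ precedes $m\to\infty$. We do not bound the support at finite width, and we have no closed form for $\nu_\tau$ when $\tau>0$.

# Appendix

## A. Notation and standard facts

Constants may depend on the number $m$ of inputs, except in (2), (3) and Appendix E, where they are absolute unless marked otherwise. The width $n$ is always sufficiently large.

**Exchangeable limits** [13, Ch. 3]. Suppose that, given $(\mu^n,\nu^n)$, the variables $y^n_1,y^n_2,\dots$ are i.i.d. with law $\nu^n$. If $(\mu^n,y^n_1,\dots,y^n_m)$ converges in law for every $m$, then $(\mu^n,\nu^n)\Rightarrow(\mu,\nu)$, where $\nu$ is the de Finetti measure of the limiting sequence.

**Gaussian ranges.** For Euclidean points $x_1,\dots,x_m$ and a standard Gaussian vector $g$, set
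$$
y_a=g\cdot x_a,\qquad \rho=\max_ay_a-\min_ay_a,\qquad \omega=\mathbb E_g\rho,\qquad R=\max_{a,b}|x_a-x_b|.
$$
The function $\rho$ is $R$-Lipschitz in $g$ and dominates $R$ times the absolute value of a standard normal. Gaussian concentration [14] therefore gives, for $p\ge1$ and $\lambda>0$,
$$
R\le C\omega,\qquad c\sqrt p\,R\le(\mathbb E_g\rho^p)^{1/p}\le\omega+C\sqrt p\,R,\qquad \mathbb E_ge^{\lambda\rho}\le e^{\lambda\omega+\lambda^2R^2/2}.\tag{2}
$$
Sudakov's inequality [14] says that an $r$-separated subset has at most $\exp(C\omega^2/r^2)$ points. The small-ball inequality for norms of Gaussian vectors [15] gives, when $\omega>0$,
$$
\mathbb P_g(\rho\le s\omega)\le Cs.\tag{3}
$$

## B. Propagation through the layers

### B.1 One layer

Feed distinct unit vectors $u_1,\dots,u_m$ to one layer. Denote their images before and after normalization by $h_a$ and $u_a'$. Put
$$
X_a=|h_a|^2,\qquad \delta_{ab}=|u_a-u_b|,\qquad r_{ab}=|u'_a-u'_b|^2/\delta_{ab}^2.
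$$
For $\delta=2\sin(\vartheta/2)$, define
$$
\alpha(\delta)=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi(1-\cos\vartheta)}.
$$
Then $c\delta\le\alpha\le1/2$ and $\alpha=2\delta/(3\pi)+O(\delta^3)$. The arc-cosine formula [16] gives $\mathbb E|h_a-h_b|^2=(1-\alpha(\delta_{ab}))\delta_{ab}^2$.

Call the layer *good* if all $X_a\in[1/2,2]$ and all $|r_{ab}-1+\alpha(\delta_{ab})|\le1/4$.

**Lemma B.1.** *The layer is good with probability at least $1-Ce^{-cn}$. Conditionally on this event,*
$$
\|r_{ab}-1+\alpha\|_p\le\frac{C_p}{\sqrt n},\qquad \mathbb Er_{ab}=1-\alpha+\frac{2+\epsilon}{n},\qquad \mathrm{Cov}(r_{ab},r_{ij})=\frac{4+4\cos^2\varphi+\epsilon}{n}.
$$
*Here $\varphi$ is the angle between $u_a-u_b$ and $u_i-u_j$. Each $\epsilon$ is $O(n^{-1/2}+\delta_*^{1/4})$, where $\delta_*$ is the largest distance between the points involved.*

*Proof.* Put $\delta=\delta_{ab}$, $A=|h_a-h_b|^2/\delta^2$ and $B=(X_a-X_b)/\delta$. Then
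$$
r_{ab}=\frac{A-B^2/(\sqrt{X_a}+\sqrt{X_b})^2}{\sqrt{X_aX_b}}.
$$
The variables $A,B,X_a,X_b$ are averages of $n$ i.i.d. terms, with means $1-\alpha,0,1,1$. Since $\phi$ is Lipschitz, these terms are subexponential uniformly in $\delta$.

Bernstein's inequality gives the first assertion and justifies a Taylor expansion about the means. Use hats for centred variables, and let $\hat X=(\hat X_a+\hat X_b)/2$. Up to $O(n^{-3/2})$ in every $L^p$,
$$
r_{ab}=1-\alpha+\big[\hat A-(1-\alpha)\hat X\big]+\Big[-\hat A\hat X+(1-\alpha)\Big(\tfrac38\hat X_a^2+\tfrac38\hat X_b^2+\tfrac14\hat X_a\hat X_b\Big)-\tfrac14B^2\Big].
$$
Conditioning changes the moments of these terms by exponentially small amounts.

For a row $w$ of the weight matrix, let $z=w\cdot u_a$, $y=w\cdot(u_a-u_b)/\delta$ and $I=\mathbf 1\{z>0\}$. The preactivations involved have different signs with probability $O(\delta_*)$. Hence the summands of $A,B,X_a,X_b$ are, within $O(\delta_*^{1/4})$ in $L^2$,
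$$
2Iy^2,\qquad 4Izy,\qquad 2Iz^2,\qquad 2Iz^2.
$$
The correlation of $y$ and $z$ is $O(\delta_*)$.

For independent $y,z$, the second bracket has mean $(-1+5-2)/n$. The first bracket has summand $2I(y^2-z^2)$. Its covariance with the corresponding summand for the pair $ij$ is
$$
2\,\mathbb E(y^2-z^2)(y'^2-z^2)=4+4\cos^2\varphi.\qquad\square
$$

Given $m$ inputs, define the *conditioned network* by resampling each layer until it is good. Its law is within $CLe^{-cn}=o(1)$ of the true law in total variation. By (1), the input directions are distinct with probability tending to one.

### B.2 Two inputs

Let $\delta_\ell$ be the distance between the normalized features of two fixed inputs at layer $\ell$.

**Lemma B.2.** *In the conditioned network, for $p\ge1$ and $\ell\ge1$,*
$$
\mathbb E\delta_\ell^p\le C_p\min(\ell,n)^{-p}e^{-\ell/(10n)}.\tag{4}
$$
*For $1\le\ell\le n$,*
$$
\mathbb E\delta_\ell^p\le C_p\delta_0^p,\qquad \|\delta_\ell^{-1}\|_2\le C(\delta_0^{-1}+\ell),\tag{5}
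$$
$$
\mathbb E\Big|\delta_\ell^{-1}-\frac{\ell}{3\pi}\Big|\le C\big(\delta_0^{-1}+\log\ell+\ell^{3/2}n^{-1/2}\big).\tag{6}
$$

*Proof.* On good layers $r\in[1/4,5/4]$. Lemma B.1 therefore gives $\mathbb Er^{p/2}\le1-c\delta+C/n$, which proves the first bound in (5).

Let $b_\ell=\|\delta_\ell\|_p$. Jensen's inequality gives $b_{\ell+1}\le b_\ell(1+C/n-cb_\ell)$. Thus $1/b_{\ell+1}\ge(1-C/n)/b_\ell+c$, and $b_\ell\le C/\min(\ell,n)$.

A second-order expansion gives
$$
\mathbb Er^{1/4}=(1-\alpha)^{1/4}+\frac{\frac12-\frac34+\epsilon}{n}\le1-\frac1{5n}.
$$
The inequality follows from the second term when $\delta$ is small, and from the first term otherwise. Hence $\mathbb E\delta_\ell^{1/2}\le Cn^{-1/2}e^{-\ell/(5n)}$ for $\ell\ge n$. Applying Cauchy–Schwarz to $\delta^{1/4}\delta^{p-1/4}$ proves (4).

Finally, the increment of $Z_\ell=1/\delta_\ell$ has conditional mean $1/(3\pi)+O(\delta_\ell+Z_\ell/n)$ and conditional variance $O(Z_\ell^2/n)$. So $\|Z_{\ell+1}\|_2\le(1+C/n)\|Z_\ell\|_2+C$, which completes (5). Summing the conditional means and the martingale increments gives (6). $\square$

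## C. The limit diffusion

Consider squared Euclidean distance matrices $D_{ab}=|x_a-x_b|^2$ on $m$ points. Call $D$ *interior* if the points are affinely independent. Write
$$
\Theta_{ab}=\sqrt{D_{ab}},\qquad Q_{ab,ij}=(x_a-x_b)\cdot(x_i-x_j).
$$
The entries of $Q$ are linear in $D$.

The matrix $(4Q_{ab,ij}^2)$ is the Gram matrix of the tensors $2(x_a-x_b)^{\otimes2}$, $a<b$. These tensors are linearly independent in the interior. Its square root $\Sigma(D)$ is therefore smooth there, and is homogeneous of degree one. We study
$$
dD_{ab}=2\big(D_{ab}-D_{ab}^{3/2}\big)\,dt+2D_{ab}\,d\beta+(\Sigma(D)\,dB)_{ab},\tag{7}
$$
where $\beta$ and $B$ are independent scalar and vector Brownian motions.

**One entry.** Itô's formula gives $d\Theta=-\Theta^2dt+\sqrt2\,\Theta\,d\beta'$ for a Brownian motion $\beta'$. The equation for $1/\Theta$ is linear, with solution
$$
\frac1{\Theta(t)}=\frac{e^{t-s-\sqrt2(\beta'_t-\beta'_s)}}{\Theta(s)}+\int_s^te^{t-r-\sqrt2(\beta'_t-\beta'_r)}\,dr.\tag{8}
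$$

**The generator.** Split it as $\mathcal L=\mathcal L_0+\mathcal L_1$, where
$$
\mathcal L_1=-2\sum_{a<b}D_{ab}^{3/2}\,\frac{\partial}{\partial D_{ab}}.
$$
Realize an interior $D$ in $\mathbb R^k$, with $k=m-1$. Parametrize nearby matrices as $(x_a-x_b)^\top P(x_a-x_b)$, with $P$ positive definite. Comparing covariances with (7) shows that, at $P=I$,
$$
\mathcal L_0=2\partial_I+\tfrac12\mathbb E\,\partial_H^2,\qquad \mathbb E(\operatorname{tr}HA)^2=4\|A\|_{\rm HS}^2+4(\operatorname{tr}A)^2.\tag{9}
$$
Here $\partial_H$ is the directional derivative in $P$, and $H$ is the centred symmetric Gaussian matrix with this covariance for symmetric $A$. The trace term comes from $\beta$. In particular, $\mathbb E\operatorname{tr}H^2=2k^2+6k$.

**Proposition C.1.** *Started in the interior, (7) has a unique solution, and it stays in the interior. There is also a solution on $(0,\infty)$, unique in law, with $t\Theta_{ab}(t)\to1$ in probability as $t\downarrow0$ for all $a\ne b$. It is interior at all positive times. If $\tau>0$, then*
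$$
\Big(\frac{n}{3\pi}\Big)^2|u_{\lfloor nt\rfloor}(\xi_a)-u_{\lfloor nt\rfloor}(\xi_b)|^2
$$
*converges in law to this solution, locally uniformly in $t>0$. The network is continued beyond layer $L$ if necessary.*

*Proof.* **The boundary is not reached.** Formula (8) excludes explosion. Take real numbers $y_a$ with range $\rho$, and coefficients with $\sum_a\lambda_a=0$. Put $f(s)=\sum_a\lambda_a\mathbf 1\{y_a>s\}$. The kernel $(\rho-|s-r|)_+$ is positive semidefinite, so
$$
\sum_{a,b}\lambda_a\lambda_b|y_a-y_b|^3=-6\iint f(s)f(r)|s-r|\,ds\,dr\ge-6\rho\Big(\sum_a\lambda_ay_a\Big)^2.
$$
Take $y_a=g\cdot x_a$ and average over $g$. This gives
$$
\sum_{a,b}\lambda_a\lambda_bD_{ab}^{3/2}\ge-C_mR\,\Big|\sum_a\lambda_ax_a\Big|^2.
$$
The left side is $\mathcal L_1|\sum_a\lambda_ax_a|^2$. Hence the Gram matrix $V$ of $(x_a-x_m)_{a<m}$ satisfies $\mathcal L_1\log\det V\ge-C_mR$. By (9), both $\mathcal L_0\log\det V$ and the quadratic variation rate of $\log\det V$ are constants. So $\det V$ cannot vanish in finite time. Local Lipschitz continuity of the coefficients proves the first assertion.

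**Uniqueness from time zero.** Letting $s\downarrow0$ in (8) removes its first term. Thus $U=t^2D$ satisfies $U_{ab}=1+O(t^{1/3})$ almost surely. It solves an equation with the same noise as (7) and drift
$$
2U_{ab}+\tfrac2t\,U_{ab}\big(1-\sqrt{U_{ab}}\big).
$$
This drift is integrable at zero. Near the regular simplex, the noise is Lipschitz and the singular term is decreasing in $U_{ab}$.

Take two solutions with the same driving noise, stopped when either leaves a small neighbourhood of the simplex. Itô's formula gives $\mathbb E|U_t-U'_t|^2\le C\int_0^t\mathbb E|U_s-U'_s|^2ds$. They therefore agree up to a positive time, and then forever by the first assertion. The Yamada–Watanabe theorem gives uniqueness in law.

**Convergence and existence.** Use the conditioned network, and call the rescaled array $D^n$. By Lemma B.1, uniformly on bounded sets,
$$
n\mathbb E\,\Delta D^n_{ab}\to2(D_{ab}-D_{ab}^{3/2}),\qquad n\,\mathrm{Cov}(\Delta D^n_{ab},\Delta D^n_{ij})\to4D_{ab}D_{ij}+4Q_{ab,ij}^2,
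$$
and $n\mathbb E|\Delta D^n|^4\to0$.

Bound (4) gives tightness at each positive time. The bound $\mathbb Er\le1+C/n$ and the supermartingale maximal inequality give compact containment. The standard diffusion approximation [17, Ch. 7] now gives tightness on compact subsets of $(0,\infty)$ and shows that every limit solves (7). By (1) and (6), every limit satisfies $t\Theta_{ab}(t)\to1$ in probability. Uniqueness identifies it. $\square$

## D. Derivation of the distributions

We drop the class index.

### D.1 Proof of Theorem 1, Part I

For each $m$, the array $|u_L(\xi_a)-u_L(\xi_b)|^2/s_L^2$ converges in law. Its limit is $2\tau^2D(\tau)$ if $\tau>0$, by Proposition C.1. If $\tau=0$, all off-diagonal entries tend to $2$, by (6). All moments are bounded, by (4). This also holds in the true network, since $L=O(n)$ and bad layers are exponentially unlikely.

Put $\bar u=\langle u_L\rangle$ and $x_a=(u_L(\xi_a)-\bar u)/s_L$. Replacing $\bar u$ by the average over the first $M$ inputs moves each $x_a$ by $O(M^{-1/2})$ in $L^2$, uniformly in $n$. After this replacement, the Gram matrix is a linear function of the $M$-point distance matrix. Hence $(x_a\cdot x_b)$ converges in finite-dimensional distributions to an exchangeable array $K$ whose law depends only on $\tau$. For $\tau=0$, $K$ is the identity.

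For unit vectors, $u\cdot v=1-|u-v|^2/2$. It follows that $|\bar u|^2\to1$ and $\bar u\cdot x_a=O_P(s_L)$. Consequently
$$
\big(w\cdot\bar u,\ (w\cdot x_a)_a\big)\Rightarrow\big(N,(y_a)_a\big),
$$
where $(y_a)$ is conditionally Gaussian with covariance $K$, and $N$ is independent of it.

Define $\nu_\tau$ as the de Finetti measure of $(y_a)$. Appendix A gives the convergence, and the uniform moment bounds give convergence of moments. Since $y_1\ne y_2$ almost surely, $\nu_\tau$ has no atoms. $\square$

### D.2 Freezing of the shape

Let $\tau=\infty$. Use $\xi_1$ as a reference input, and let $p_\ell^a$ be the component of $u_\ell(\xi_a)$ orthogonal to $u_\ell(\xi_1)$. The *ratio vector* at depth $\ell$ is
$$
\big(w\cdot p_\ell^a\,/\,|w\cdot p_\ell^2|\big)_{3\le a\le m}.
$$

**Lemma D.1.** *For each integer $T\ge1$, the laws of the ratio vectors at depths $Tn$ and $L$ are within $Ce^{-T/80}+o(1)$ in the Prokhorov metric.*

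*Proof.* Fix $a\ge2$ and drop it from the notation. We first work in the conditioned network.

**One layer.** Let $u,\tilde u$ be the features of $\xi_1,\xi_a$, at distance $\delta$, and let $h,\tilde h$ be their unnormalized images. Let $M=\operatorname{diag}\phi'(Wu)$, and let $\Pi$ be the projection onto $h^\perp$. Define the linearized layer on $u^\perp$ by
$$
J=\frac{\Pi MW}{\sqrt n\,|h|}.
$$
We have $\tilde h=MW\tilde u/\sqrt n+b$. Here $b_i=\sqrt{2/n}\,|(W\tilde u)_i|$ if the two preactivations at neuron $i$ have different signs, and $b_i=0$ otherwise. Therefore
$$
p'=Jp+\eta,\qquad \eta=\frac{\Pi b}{|h|}+\Big(1-\frac{|\tilde h|}{|h|}\Big)p'.
$$
The last term is $O(\delta^2)$ in $L^2$.

Project a row of $W$ onto the plane of $u,\tilde u$, and use polar coordinates. A sign disagreement depends only on the polar angle and has probability $O(\delta)$. On this event, both preactivations are at most $\delta$ times the radius in absolute value. For fixed $e\perp u$, this gives
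$$
\mathbb E|b|^2\le C\delta^3,\qquad \mathbb E\big|b\cdot MWe/\sqrt n\big|\le C\delta^2|e|,\qquad \|b\cdot h\|_2\le C\delta^2.
$$
Hence $\mathbb E|\eta|^2\le C\delta^3$ and $\mathbb E|Je\cdot\eta|\le C\delta^2|e|$.

Before conditioning, $We$ is independent of $Wu$. Also, $\operatorname{tr}M^2/n$ and $|h|^2$ are i.i.d. averages with mean one. Expanding their ratio on $\{|h|^2\in[1/2,2]\}$ gives $\mathbb E|Je|^2\le(1+C/n)|e|^2$. Using $2\delta^2|e|\le|e|^2/n+n\delta^4$, we obtain
$$
\mathbb E|Je+\eta|^2\le(1+C/n)|e|^2+C(\delta^3+n\delta^4).\tag{10}
$$

**One block.** Put $\ell_k=\min(kn,L)$. For $kn<L$, let
$$
e_k=p_{\ell_{k+1}}-J_{\ell_{k+1}}\cdots J_{\ell_k+1}\,p_{\ell_k}.
$$
Iterate (10), apply (5) from layer $\ell_k$, and then use (4):
$$
\mathbb E\frac{|e_k|^2}{\delta_{\ell_k}^2}\le C\,\mathbb E\big[n\delta_{\ell_k}+(n\delta_{\ell_k})^2\big]\le Ce^{-k/10}.
$$
Features have nonnegative coordinates, so $|p_\ell|\ge\delta_\ell/\sqrt2$. Thus (5) also gives
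$$
\mathbb E\frac{\delta_{\ell_k}^2}{|p_{\ell_{k+1}}|^2}\le C\,\mathbb E(1+n\delta_{\ell_k})^2\le C.
$$
By Cauchy–Schwarz and Markov's inequality,
$$
|e_k|\le e^{-k/40}|p_{\ell_{k+1}}|\quad\text{for all }k\ge T\tag{11}
$$
outside an event of probability $Ce^{-T/40}$. In the true network the same holds with an additional error $o(1)$.

**All blocks.** Work now in the true network, setting $J=0$ if $h=0$. Let $v_\ell=J_{\ell+1}^\top\cdots J_L^\top w$, regarded as a vector in $u_\ell(\xi_1)^\perp$. Given the first $\ell$ layers, its law is rotation invariant in that space. Indeed, multiplying $W_{\ell+1}$ on the right by an orthogonal map fixing $u_\ell(\xi_1)$ preserves both its law and the reference trajectory.

For a rotation-invariant $v$ and fixed $e,p$, the Cauchy tail gives
$$
\mathbb P(|v\cdot e|>s|v\cdot p|)\le \frac{C|e|}{s|p|}.
$$
Put $z_k=v_{\ell_k}\cdot p_{\ell_k}$, so that $z_{k+1}-z_k=v_{\ell_{k+1}}\cdot e_k$. By (11) and a union bound,
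$$
|z_{k+1}-z_k|\le e^{-k/80}|z_{k+1}|\quad\text{for all }k\ge T,
$$
outside an event of probability $Ce^{-T/80}+o(1)$.

For large $T$, it follows that, simultaneously for all $a$,
$$
v_{Tn}\cdot p^a_{Tn}=\big(1+O(e^{-T/80})\big)\,w\cdot p_L^a.
$$
The right side is nonzero with probability $1-o(1)$. On $\{v_{Tn}\ne0\}$, the direction of $v_{Tn}$ is conditionally uniform. The ratios of the left sides can therefore be coupled with the ratio vector at depth $Tn$.

It remains to convert relative errors into absolute ones. The same argument with any integer $j\le T$ in place of $T$, together with (4), (5) and the Cauchy tail, bounds the tails of the ratios as follows. Over one block, (5) bounds the conditional second moments of $\delta_{\ell_{k+1}}/\delta_{\ell_k}$ and of its reciprocal. Thus the ratio vector at each fixed depth $jn$ is tight. The comparison above then makes the ratio vectors at depth $L$ tight. We take the Prokhorov metric with respect to the complete distance
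$$
\max_a|\operatorname{arsinh}y_a-\operatorname{arsinh}y'_a|,
$$
which induces the usual topology. In this distance a relative error $O(e^{-T/80})$ is an absolute error $O(e^{-T/80})$, which proves the lemma. $\square$

### D.3 Proof of Theorem 1, Part II

For fixed $T$, Proposition C.1 gives a limit for the ratio vector at depth $Tn$. By Lemma D.1, these limits form a Cauchy sequence in $T$, and the ratio vector at depth $L$ converges to their limit. This limit depends on neither the data nor the sequence $L$.

We have
$$
Y(\xi_a)-Y(\xi_1)=w\cdot p_L^a-\tfrac12\delta_L^2\,Y(\xi_1)=(1+o_P(1))\,w\cdot p_L^a.
$$
So the variables
$$
t_a=\frac{Y(\xi_a)-Y(\xi_1)}{|Y(\xi_2)-Y(\xi_1)|},\qquad a\ge3,
$$
converge jointly. Given the weights, $\xi_1$ and $\xi_2$, they are i.i.d. from an increasing affine image of the output law. That image converges by Appendix A.

By exchangeability, $|t_3-t_4|$ has the same law as its reciprocal. Tightness therefore excludes $t_3=t_4$ in the limit, so the limiting measure is atomless. Define $\nu_\infty$ as its shape. The variable $Y(\xi_1)$ is standard normal and independent of the ratio vector, up to an event of vanishing probability, and $\mu-Y(\xi_1)\to0$ in probability. This proves the joint convergence.

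The same argument shows that $\log\mathrm{scale}=\log\delta_L+O_P(1)$. By Lemma B.1, the increment of $\log\delta_\ell$ has conditional variance $O(1/n)$ and conditional mean
$$
-\frac1n+O\big(\delta_\ell+\delta_\ell^{1/4}/n+n^{-3/2}\big).
$$
Sum from layer $n$, where $\log(n\delta_n)$ is tight, and use (4). This gives $\log(n\delta_L)=-(1+o_P(1))L/n$. $\square$

## E. Bounded support

We work with the diffusion (7). The quantities $\rho,\omega,R$ of Appendix A refer to any configuration realizing $D$. **Unmarked constants in this appendix do not depend on $m$.** Gaussian expectations are smooth functions of interior $D$. Drift inequalities for nonnegative processes yield expectation inequalities by localization and Fatou's lemma.

### E.1 The range

**Lemma E.1.** *Let $\psi\in C^2([0,\infty))$ be nondecreasing, with derivatives of at most polynomial growth. Let $\Theta_*$ be the distance between the points maximizing and minimizing $y_a$. Then*
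$$
\mathcal L\,\mathbb E_g\psi(\rho)\le\mathbb E_g\big[(\rho^2-\Theta_*^3)\,\psi''(\rho)\big].\tag{12}
$$
*In particular, $\omega$ is a supermartingale. For $p\ge2$ and a deterministic interior start,*
$$
\mathbb E\rho(t)^p\le e^{p(p-1)t}\,\mathbb E_g\rho(0)^p.\tag{13}
$$

*Proof.* In the coordinates of (9), we integrate a fixed function of $g$ against $\mathcal N(0,P)$. On the characteristic function of this law,
$$
\mathcal L_0e^{-v^\top Pv/2}=(|v|^4-|v|^2)e^{-|v|^2/2}=\frac{d^2}{ds^2}e^{-s^2|v|^2/2}\Big|_{s=1}.
$$
Thus $\mathcal L_0$ acts as the second derivative under dilation, and $\mathcal L_0\mathbb E_g\psi(\rho)=\mathbb E_g[\rho^2\psi''(\rho)]$.

For a function $f(y)$ invariant under common shifts, Gaussian interpolation gives
$$
\frac{\partial}{\partial D_{ab}}\mathbb E_gf(y)=-\tfrac12\mathbb E_g\,\partial_a\partial_bf(y),\qquad a<b,
$$
where the derivatives of $f$ may be distributional. The mixed derivative $\partial_a\partial_b\rho$ is a nonpositive measure. Almost everywhere, $\partial_a\rho\,\partial_b\rho$ equals $-1$ if $\{a,b\}$ is the extreme pair, and $0$ otherwise. Since $\psi'\ge0$,
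$$
\frac{\partial}{\partial D_{ab}}\mathbb E_g\psi(\rho)\ge\tfrac12\mathbb E_g\big[\psi''(\rho)\,;\,\{a,b\}\text{ is the extreme pair}\big].
$$
Multiply by $-2D_{ab}^{3/2}$ and sum to obtain (12). The last assertions follow from $\psi(\rho)=\rho$ and $\psi(\rho)=\rho^p$. $\square$

### E.2 The nonlinearity reduces the diameter

**Lemma E.2.** *From an interior start with mean range $\omega_0$, for $0<T\le1/2$,*
$$
\|R(T)\|_2\le C\big(T^{-1}+\omega_0^{2/3}\big).
$$

*Proof.* First start from any interior configuration with mean range $\omega$, and let $p\ge2$. By Sudakov's inequality, its points can be divided into at most $e^{Cp}$ clusters of diameter at most $\omega/\sqrt p$.

By (2), the range of each cluster has $L^p$ norm at most $C\omega$. Each cluster evolves under the generator of (7). By (13), its range still has $L^p$ norm at most $C\omega$ at time $1/p$. By (2) again, its diameter at that time has $L^p$ norm at most $C\omega/\sqrt p$.

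Choose one representative from each cluster. By (8), the distance between two representatives at time $1/p$ is at most
$$
p\,\exp\Big(2\sqrt2\sup_{s\le1/p}|\beta'_s|\Big),
$$
which has $L^p$ norm at most $Cp$.

Taking a maximum over $e^{Cp}$ variables costs only a constant factor in $L^p$. The triangle inequality therefore gives
$$
\|R(1/p)\|_p\le C\big(\omega/\sqrt p+p\big).
$$
Now take $p=T^{-1}+\omega_0^{2/3}$ and apply this bound conditionally from time $T-1/p$. By (13) and (2), $\mathbb E\,\omega(T-1/p)^2\le C\omega_0^2$. The claim follows. $\square$

### E.3 The noise flattens the cloud

Let $\gamma_a$ be the standard Gaussian density on $\mathbb R^k$ centred at $x_a$. The Wills functional of the configuration is
$$
\Omega(D)=\int\max_a\gamma_a(z)\,dz=\mathbb E_g\max_ae^{y_a-|x_a|^2/2}\ge1.
$$

**Lemma E.3.** *Every interior configuration satisfies*
$$
\omega\le(1+R)(1+2\log\Omega).\tag{14}
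$$
*From an interior start with mean range $\omega_0$, for $0<T\le1$,*
$$
\|\log\Omega(D(T))\|_2\le CT^{-1}\log^2(2+\omega_0).\tag{15}
$$

*Proof.* For $q>1$, put
$$
S=\Big(\sum_a\gamma_a^q\Big)^{1/q},\qquad \theta_a=\frac{\gamma_a^q}{S^q},\qquad \Omega_q=\int S.
$$
Then $\Omega\le\Omega_q\le m^{1/q}\Omega$.

**Monotonicity** (as in [12]). Write $\Omega_q=\mathbb E_gf\big((y_a-|x_a|^2/2)_a\big)$, where $f(y)=(\sum_ae^{qy_a})^{1/q}$. The matrix $\partial_a\partial_bf-\mathbf 1_{a=b}\partial_af$ has zero row sums and nonpositive off-diagonal entries. Gaussian interpolation thus gives
$$
\frac{\partial\Omega_q}{\partial D_{ab}}=-\tfrac12\mathbb E_g\partial_a\partial_bf\ge0.
$$
Hence $\mathcal L_1\Omega_q\le0$, and $\Omega$ is nondecreasing under dilations.

Place the origin at $x_1$. For $\lambda\le1$, Jensen's inequality gives
$$
\log\Omega(D)\ge\log\Omega(\lambda^2D)\ge\lambda\omega/2-\lambda^2R^2/2.
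$$
Taking $\lambda=1/(1+R)$ proves (14).

**The linear part of the generator.** We claim that
$$
\mathcal L_0\Omega_q\le\frac{m^2}{2q}\,\Omega_q.\tag{16}
$$
Put $v_a=z-x_a$, $r_a=|v_a|$ and $c_{ab}=v_a\cdot v_b$. After a linear change of variables, the dependence on $P$ is obtained by taking
$$
\gamma_a=(2\pi)^{-k/2}(\det P)^{1/2}e^{-v_a^\top Pv_a/2}.
$$
At $P=I$,
$$
\partial_H\log\gamma_a=\tfrac12(\operatorname{tr}H-v_a^\top Hv_a),\qquad \partial_H^2\log\gamma_a=-\tfrac12\operatorname{tr}H^2.
$$
Substitution in (9) yields
$$
\mathcal L_0\gamma_a=\big(r_a^4-(k+2)r_a^2\big)\gamma_a=-\operatorname{div}(r_a^2v_a\gamma_a).
$$

The chain rule for $\mathcal L_0S$ has two terms. The first is $\sum_a(\gamma_a/S)^{q-1}\mathcal L_0\gamma_a$. Since $\nabla\log(\gamma_a/S)=-v_a+\sum_b\theta_bv_b$, integration by parts and symmetrization show that its integral is
$$
-\frac{q-1}2\int S\sum_{a,b}\theta_a\theta_b\big[r_a^4+r_b^4-(r_a^2+r_b^2)c_{ab}\big].
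$$
The second is $\frac{q-1}2S\,\mathbb E\,\mathrm{Var}_\theta(\partial_H\log\gamma)$. By (9), its integral is
$$
\frac{q-1}2\int S\sum_{a,b}\theta_a\theta_b\big[r_a^4+r_b^4-c_{ab}^2-r_a^2r_b^2\big].
$$
Adding the two gives
$$
\mathcal L_0\Omega_q=-\frac{q-1}2\int S\sum_{a,b}\theta_a\theta_b\,(r_a^2-c_{ab})(r_b^2-c_{ab}).
$$
Now
$$
-(r_a^2-c_{ab})(r_b^2-c_{ab})\le\tfrac14(r_a^2-r_b^2)^2=q^{-2}\log^2(\theta_a/\theta_b),
$$
and $\theta_a\theta_b\log^2(\theta_a/\theta_b)\le1$. This proves (16).

**Changing the scale.** Set
$$
\kappa=\frac{\log(2+\omega_0)}{T},\qquad \lambda_t=e^{\kappa(t-T)},\qquad U_t=\Omega_q(\lambda_t^2D(t)).
$$
Let $E_t=\frac{d}{ds}\Omega_q(s^2\lambda_t^2D(t))|_{s=1}$. The operator $\mathcal L_0$ commutes with dilations, so the drift of $U_t$ is at most $\kappa E_t+m^2U_t/(2q)$. By (7), its covariation with $\beta$ has rate exactly $E_t$.

Multiplication by $e^{-\kappa\beta_t-\kappa^2t/2}$ therefore cancels the term $\kappa E_t$. Take expectations, and let $q\to\infty$ at fixed $m$:
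$$
\mathbb E\big[\Omega(D(T))\,e^{-\kappa\beta_T-\kappa^2T/2}\big]\le\Omega(\lambda_0^2D(0))\le C.
$$
The last bound follows from (2), since $\lambda_0=1/(2+\omega_0)$.

Thus $\log\Omega(D(T))-\kappa\beta_T-\kappa^2T/2$ has an exponential upper tail with absolute constants. As $\log\Omega\ge0$, its $L^2$ norm is at most $C+\kappa\sqrt T+\kappa^2T/2$. This proves (15). $\square$

### E.4 Proof of Theorem 1, Part III, for finite $\tau$

Lemmas E.2 and E.3 and Cauchy–Schwarz give, for $T\le1/2$,
$$
1+\mathbb E\,\omega(T)\le CT^{-2}(1+\omega_0)^{3/4}.
$$
Now take the solution entering from time zero, and put $f(t)=1+\mathbb E\,\omega(t)$. The Markov property and Jensen's inequality give
$$
f(t)\le Ct^{-2}f(t/2)^{3/4},\qquad 0<t\le1.
$$
Formula (8) gives the preliminary bound $f(t)\le C_m/t$. After $j$ iterations,
$$
\log f(t)\le\sum_{i<j}(3/4)^i\big(C+2\log(2^i/t)\big)+(3/4)^j\log(C_m2^j/t).
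$$
The last term vanishes as $j\to\infty$. Since $\omega$ is a supermartingale, we conclude that
$$
\sup_m\mathbb E\,\omega(t)\le C\max(t^{-8},1).\tag{17}
$$
The expected range of $m$ samples from $\nu_\tau$ is $\sqrt2\,\tau\,\mathbb E\,\omega(\tau)$. By monotone convergence, the diameter of the support has finite expectation.

For the variance, use the notation of D.1. The measure $\nu_\tau$ is centred, and
$$
\mathrm{Var}\Big(\int y^2\,d\nu_\tau\Big)=\mathrm{Cov}(y_1^2,y_2^2)=\mathrm{Cov}(K_{11},K_{22})+2\,\mathbb EK_{12}^2.
$$
The covariance on the right is nonnegative by infinite exchangeability. If the left side vanished, $K$ would be diagonal.

Since $K_{11}+K_{22}>0$ almost surely, exchangeability would then give infinitely many diagonal entries above some positive random level. Given $K$, the $y_a$ would be independent Gaussians with these variances, and hence unbounded. This contradicts bounded support. $\square$

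### E.5 Proof of Theorem 1, Part III, for $\tau=\infty$

It suffices to prove that
$$
\frac{\rho(t)}{|y_1(t)-y_2(t)|}\quad\text{is tight, uniformly in $m$ and $t\ge1$}.\tag{18}
$$
Indeed, (18) passes to the limiting ratios of D.3. Letting $m\to\infty$ then shows that the whole limiting sequence is almost surely bounded.

Write $\mathcal Q(F)$ for the quadratic variation rate of $F(D(t))$. For $F=\mathbb E_gf(\rho)$, formula (9) gives
$$
\mathcal Q(F)=\big(\mathbb E_g\,\rho f'(\rho)\big)^2+\big\|\mathbb E_g\,f(\rho)(gg^\top-I)\big\|_{\rm HS}^2.\tag{19}
$$
The second term is at most $2\mathbb E_gf(\rho)^2$, because $\mathrm{Var}(g^\top Ag)=2\|A\|_{\rm HS}^2$ for symmetric $A$. In particular,
$$
\omega^2\le\mathcal Q(\omega)\le C\omega^2.
$$
Since $\omega$ has nonpositive drift, $e^{t/8}\sqrt{\omega(t)}$ is a supermartingale. By (17),
$$
\sup_{t\ge1}e^{t/4}\omega(t)\quad\text{is tight, uniformly in }m.\tag{20}
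$$

Set
$$
\varepsilon_t=e^{-t/10}\omega(t),\qquad \Psi(D,\varepsilon)=\mathbb E_g\log(\rho+\varepsilon),\qquad f(\rho)=\frac{\varepsilon_t}{\rho+\varepsilon_t}.
$$
By (3), $\mathbb E_gf^2\le Ce^{-t/10}$. We bound the contributions to the drift of $\Psi(D(t),\varepsilon_t)$.

- By (12), the contribution at fixed $\varepsilon$ is at most $-1+2\mathbb E_gf+R^3/\varepsilon_t^2$.
- The contributions from $\varepsilon_t$ alone are nonpositive. Indeed, $\Psi$ is increasing and concave in $\varepsilon$, and $\varepsilon_t$ has nonpositive drift.
- For the cross term, note that $\partial_\varepsilon\Psi=\mathbb E_gf/\varepsilon_t$ and $|\rho f'|\le f$. By (19) and Cauchy–Schwarz, it is at most $C(\mathbb E_gf^2)^{1/2}$.

The drift of $\log\Theta_{12}$ is $-1-\Theta_{12}$, and $\Theta_{12}\le R\le C\omega$. Therefore
$$
Z_t=\Psi(D(t),\varepsilon_t)-\log\Theta_{12}(t)-\mathbb E\log|N|
$$
has drift at most $Ce^{-t/20}+Ce^{t/5}\omega(t)$. It also satisfies
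$$
Z_t\ge\mathbb E_g\log\frac{\rho}{|y_1-y_2|}\ge0.
$$

By (17), $Z_1$ is tight uniformly in $m$. Stop when $e^{t/4}\omega(t)$ first exceeds a large constant. By (20), this happens with uniformly small probability. Before that time, the upper bound on the drift has a bounded integral. The supermartingale maximal inequality then shows that $\sup_{t\ge1}Z_t$ is tight uniformly in $m$.

Markov's inequality, applied to the nonnegative variable $\log(\rho/|y_1-y_2|)$, proves (18). $\square$

## F. Proof of Theorem 2

Let $\tau<\infty$ and $w=(w_0-w_1)/\sqrt2$. Draw an extra input $\xi_0$, and put $e=u_L(\xi_0)$. If this vector is zero, take the first basis vector instead. Decompose $w=\zeta e+w^\perp$. The standard normal $\zeta$ is independent of $w^\perp$ and of the features.

Features are nonnegative, so $\xi$ is assigned to class 0 exactly when
$$
V(\xi):=-\frac{w^\perp\cdot u_L(\xi)}{e\cdot u_L(\xi)}<\zeta.
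$$
When the denominator vanishes, choose $V=\pm\infty$ so that this remains true.

Let $\hat F^{-1}$ be the quantile function of $V$ over the data, and let $\Phi$ be the standard normal distribution function. Integrating over $\zeta$ gives
$$
\mathbb P(s<G_0\le s')=\mathbb E\big[\Phi(\hat F^{-1}(s'))-\Phi(\hat F^{-1}(s))\big].\tag{21}
$$
By D.1 and the symmetry of $w^\perp$, the law of $V/s_L$ converges in distribution to a random translate of $\nu_\tau$. If $s,s'$ are not atoms of $\Lambda_\tau$, the bracket in (21), divided by $s_L$, therefore converges in law to
$$
\big(F_\tau^{-1}(s')-F_\tau^{-1}(s)\big)/\sqrt{2\pi}.
$$

For uniform integrability, put
$$
\Delta^2=\langle|u_L-e|^2\rangle+\langle(w^\perp\cdot u_L)^2\rangle.
$$
By (4), $\mathbb E\Delta^2\le Cs_L^2$. When $\Delta$ is small, Chebyshev's inequality bounds both quantiles in (21) by $C_{s,s'}\Delta$ in absolute value. Otherwise, use that the bracket is at most one. In both cases it is at most $C_{s,s'}\Delta$, so expectations converge. Since $Ls_L/\sqrt{2\pi}=3\sqrt\pi/2$, this proves the first limit.

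For $m$ inputs, repeat the argument with the minimum and maximum of the $V(\xi_a)$, using empirical averages in $\Delta$. This gives $S_m(\tau)$. Its behaviour in $m$ follows from the asymptotics of Gaussian maxima when $\tau=0$, and from Theorem 1, Part III, when $\tau>0$.

For $m=2$, we have $S_2(\tau)=3\tau\,\mathbb E\,\Theta(\tau)$. By (8) and time reversal, $1/\Theta(\tau)$ has the law of $\int_0^\tau e^{X_s}ds$, where $X_s=s+\sqrt2\beta_s$. We evaluate the expectation by the cyclic exchangeability argument of [18].

Condition on $X_\tau=x$, and extend the path by $X_{s+\tau}=X_s+x$. Put $I(s)=\int_s^{s+\tau}e^{X_r}dr$. Then
$$
x=\log\frac{I(\tau)}{I(0)}=(e^x-1)\int_0^\tau\frac{e^{X_s}}{I(s)}\,ds.
$$
The increments of a Brownian bridge are invariant under cyclic shifts, so each integrand has the law of $1/I(0)$. Hence $\mathbb E[\tau/I(0)\mid X_\tau=x]=x/(e^x-1)$, as required.

Finally, let $\tau=\infty$. By (4), two inputs disagree with probability at most
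$$
Cn^{-1}e^{-L/(10n)}+CLe^{-cn}=o(1/L).
$$
This probability equals $2\mathbb E[G_0(1-G_0)]$. Markov's inequality and a union bound show that both limits vanish. $\square$

## G. Proof of Theorem 3

In the conditioned network, let
$$
I_\ell^a=\sqrt n\,\big(\log|h_\ell(\xi_a)|-\log|h_\ell(\xi_1)|\big).
$$
The bounds on $B$ in Lemma B.1 show that its conditional second moment is at most $C\delta_{\ell-1}^2$.

Its conditional mean is exponentially small. Indeed, before conditioning, its restriction to the event that both squared norms lie in $[1/2,2]$ is symmetric, by the reflection exchanging the two incoming features. Thus (4) gives
$$
\mathbb E\Big(\sum_{\ell>j}I_\ell^a\Big)^2\le\frac Cj+o(1).\tag{22}
$$

At each fixed layer, the incoming Gram matrix converges to a deterministic matrix with equal off-diagonal entries. Apply the central limit theorem successively to the first $j$ layers. It gives independent limits for the vectors $(I_\ell^a)_a$, each of the form $\sqrt{c_\ell}\,(N_a-N_1)_a$, with $c_1>0$.

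By (22), $c_*=\sum_\ell c_\ell$ is finite, and the sum over all layers converges to $\sqrt{c_*}\,(N_a-N_1)_a$. The variables $\log|\xi_a|$ are independent of the input directions and are asymptotically normal with variance $1/(2d)$. Therefore
$$
\sigma^{-1}\Big(\log\frac{\Gamma(\xi_a)}{\Gamma(\xi_1)}\Big)_a\Rightarrow(N_a-N_1)_a.
$$
By (4), $Y_c(\xi_a)/Y_c(\xi_1)=1+O_P(1/n)=1+o_P(\sigma)$. This proves Part I.

For Part II, put $\tilde w=Y_1(\xi_1)w_0-Y_0(\xi_1)w_1$. Given the features and the two values $Y_c(\xi_1)$, it is a positive multiple of a standard Gaussian vector in $u_L(\xi_1)^\perp$. At $\xi_a$, the linear combination in the theorem equals
$$
\Gamma(\xi_1)\Gamma(\xi_a)\,\tilde w\cdot p_L^a=(1+o_P(1))\,\Gamma(\xi_1)^2\,\tilde w\cdot p_L^a.
$$
Divide by the absolute value of the term with $a=2$. The resulting sequence has the same limit as the sequence $(t_a)$ of D.3, which for finite $\tau$ converges by D.1. Appendix A and the continuity of the shape complete the proof. $\square$
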